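# Global angle rigidity: hardness in general and genericity under double redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cao and Li described planar formations by sets of signed angles and asked for necessary and sufficient conditions for global angle rigidity. We first prove that it is NP-hard to decide whether an angle set has a generic globally angle rigid realization, even if the set is known to be generically rigid. We then give a first-order condition under which global angle rigidity no longer depends on the generic realization. An angle set is *doubly redundant* if its pinned rigidity matrix keeps full column rank when any two independent rational columns are appended. This can be tested in randomized polynomial time, and it can hold with only $2N-2$ angles on $N$ vertices. For doubly redundant sets, the number of shapes with the given angles is the same at all generic configurations. If a counting condition of connectivity type also holds, every generic realization is globally angle rigid. The last statement fails with one column in place of two.

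## I. Introduction

Generic global rigidity under distance constraints is well understood. It depends only on the graph [5]. In the plane, apart from small complete graphs, it is equivalent to redundant rigidity together with 3-connectivity [2]–[4]. The classical hardness result [6] relies on special positions. Under bearing constraints, local and global rigidity coincide [7].

Chen, Cao and Li [1] showed that signed angles behave differently: a rigid angularity may have a second realization. They obtained globally rigid angularities by vertex additions and left necessary and sufficient conditions open. When *all* angles between adjacent edges of a graph are prescribed, the problem reduces to bearing rigidity and is governed by Laman graphs [8], [9]. For general angle sets, Dewar et al. [10] gave necessary conditions for local rigidity and characterized it when the angles link the edges into two classes. A twofold ambiguity for three observers was found by Åström and Oskarsson [11].

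This paper treats arbitrary angle sets. We show that the existence of a generic globally angle rigid realization is NP-hard to decide (Theorem 1). Unless P = NP, it therefore has no characterization that can be checked in polynomial time. For doubly redundant sets we prove counterparts of the two main theorems on distances: global angle rigidity is a generic property (Theorem 3), and it follows from a connectivity condition (Theorem 4). We do not characterize all the angle sets that are globally rigid at *every* generic configuration.

Several ideas have precedents. Equivalent generic realizations share their stresses, as in Connelly's work [3], and parity arguments appear in [2], [5]. Global rigidity is related to the identifiability of secant varieties in [12]. Rational subspaces govern the dimension of amoebas [13], and non-isolated critical points of products of linear forms are studied in [14]. Our main step is to show that, under double redundancy, the Hessians of two stresses determine the complex structure of the configuration space.

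Section II proves the hardness theorem. Section III develops double redundancy. Section IV applies the results to two families of formations.

## II. Angularity and its global rigidity

### A. Angularity

Following [1], an *angularity* $\mathbb A(\mathcal V,\mathcal A,p)$ consists of a vertex set $\mathcal V=\{1,\dots,N\}$ with $N\ge3$, an *angle set* $\mathcal A$ of $M$ ordered triplets of distinct vertices, and distinct positions $p_i\in\mathbb C$. The triplet $\ell=(i,j,k)$ carries the signed angle
$$\theta_\ell=\measuredangle ijk=\arg x_\ell\pmod{2\pi},\qquad x_\ell=\frac{p_k-p_j}{p_i-p_j}.$$

**Definition 1.** Two configurations are *equivalent* if their angles agree on $\mathcal A$, and *congruent* if they agree on all triplets. An angularity is *globally angle rigid* if every equivalent configuration is congruent to it. It is *generic* if its real coordinates are algebraically independent over $\mathbb Q$.

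Using a similarity, we pin two vertices at $0$ and $1$. The other positions form a point $z\in\mathbb C^n$, where $n=N-2$. We call $z$ generic if its $2n$ real coordinates are algebraically independent. These points are exactly the normalizations of generic $p$.

Let $\Omega\subset\mathbb C^n$ be the set of pinned configurations with distinct positions, and let $r(z)$ be the number of points of $\Omega$ equivalent to $z$. A generic angularity is globally angle rigid exactly when $r(z)=1$.

Let $G(z)$ be the $M\times n$ complex Jacobian of $\log x$. The *angle rigidity matrix* of the pinned angularity is
$$B(z)=[\operatorname{Im}G(z)\ \ \operatorname{Re}G(z)].$$
We call $\mathcal A$ *rigid* if $B(z)$ has rank $2n$ at generic $z$.

For $\sigma\in\mathbb C^M$, let $H(z,\sigma)$ be the complex Hessian of $\sigma^T\log x$. For real $\sigma$, the function $\sigma^T\theta$ is critical at $z$ exactly when $\sigma^TG(z)=0$, and its Hessian is
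$$Q_\sigma(\xi,\eta)=\operatorname{Im}\big(\xi^TH(z,\sigma)\eta\big).$$

**Lemma 1.** *Let $F\subset\mathbb R$ be a field, and let $x,x'$ be $M$-tuples of rational functions on $\mathbb C^n$ over $F(\mathrm i)$. Suppose that the real coordinates of $z$ are algebraically independent over $F$, that $\arg x$ has rank $2n$ at $z$, and that $\arg x'(z')=\arg x(z)$.*

*Then a ball around $z$ carries a real-analytic algebraic local diffeomorphism $\varphi$ with $\varphi(z)=z'$ and $\arg x'\circ\varphi=\arg x$. At each point of the ball, the real-linear map $J=d\varphi^{-1}\circ\mathrm i\circ d\varphi$ satisfies $J^2=-I$ and*
$$Q(J\xi,\eta)=Q(\xi,J\eta)\tag{1}$$
*for the Hessian $Q$ of every real combination of the $\arg x_\ell$ that is critical there.*

*Proof.* By the rank assumption, the numbers $x_\ell(z)/\overline{x_\ell(z)}$ have transcendence degree $2n$ over $F$. They are also rational in the $2n$ real coordinates of $z'$. Hence those coordinates are algebraic over $F(\operatorname{Re}z,\operatorname{Im}z)$.

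Being simple roots of their minimal polynomials, the coordinates of $z'$ extend to analytic algebraic functions $\varphi$ near $z$. An analytic function that is algebraic over $F$ and vanishes at $z$ vanishes identically, as the constant term of its minimal polynomial shows. So the angles agree modulo $\pi$ on the ball, and modulo $2\pi$ by continuity. The chain rule shows that $d\varphi$ is invertible.

At a critical point, $Q$ is the pullback by $d\varphi$ of the corresponding Hessian for $x'$. That Hessian is the imaginary part of a complex bilinear form, which gives (1). ∎

### B. Mirror and flex ambiguities

The hardness proof combines two kinds of ambiguity. The first is present at every generic configuration.

The *mirror angle set* has eight targets $a_h,b_h$ ($h=1,\dots,4$), seventeen observers, and the triplets $(a_h,c,b_h)$ for all $h$ and all observers $c$. Given $p$, obtain $p^*$ by reflecting all points in the real axis and exchanging each $a_h$ with $b_h$. This replaces $x_\ell$ by $1/\bar x_\ell$, so $p^*$ is equivalent to $p$.

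**Lemma 2.** *For the mirror angle set and generic $p$, every equivalent configuration is congruent to $p$ or to $p^*$.*

*Proof.* Let $q$ be equivalent to $p$. Write $a_h,b_h$ for the target positions in $p$, and $a'_h,b'_h$ for those in $q$. Put
$$x_h(\zeta)=\frac{b_h-\zeta}{a_h-\zeta},\qquad x'_h(\zeta)=\frac{b'_h-\zeta}{a'_h-\zeta}.$$
Let $F$ be generated by the real coordinates of these sixteen points. The 34 observer coordinates in $p$ have transcendence degree at least $34-16=18$ over $F$. So some observer position $\zeta_0$ has coordinates that are algebraically independent over $F$.

The first two derivatives of $\log x_h$ at $\zeta_0$ form the pair $(\beta-\alpha,\alpha^2-\beta^2)$, where $\alpha=(\zeta_0-a_h)^{-1}$ and $\beta=(\zeta_0-b_h)^{-1}$. Such pairs are dense in $\mathbb C^2$. By genericity, the four pairs form a real basis of $\mathbb C^2$ at $\zeta_0$, and hence nearby. Thus $\arg x$ has rank two, and every form $\operatorname{Im}(\kappa\xi\eta)$ with $\kappa\in\mathbb C$ is the Hessian of a critical combination.

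Apply Lemma 1. Equation (1) gives $(J\xi)\eta=\xi(J\eta)$, so $J=\pm\mathrm i$. Replacing $q$ by $q^*$ if necessary, we may assume that $\varphi$ is holomorphic. Then $(x'_h\circ\varphi)/x_h$ is holomorphic and positive, hence constant. So $\varphi$ is a Möbius map taking $a_h,b_h$ to $a'_h,b'_h$.

Every $x_h$ is positive at $\varphi^{-1}(\infty)$. If this point were finite, it would lie on all four lines $a_hb_h$, contrary to genericity. So $\varphi$ is a similarity, and we may assume that the targets of $q$ and $p$ coincide.

Each observer $q_c$ now lies on the four circles through $a_h,b_h,p_c$. Inversion at $p_c$ turns these into four generic lines, which are not concurrent. Hence $q_c=p_c$. ∎

The second kind is the flex ambiguity of a Type-II vertex addition [1]. Let $\Gamma_\alpha(a,b)$ be the open arc of points $\zeta$ with $\measuredangle a\zeta b=\alpha$, and put
$$\nu(a,b,c,d,\alpha,\beta)=|\Gamma_\alpha(a,b)\cap\Gamma_\beta(c,d)|.$$

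**Lemma 3.**

1. *Where $\cot\alpha$, $\cot\beta$ and the real coordinates of $a,b,c,d$ are algebraically independent, $\nu$ is congruent modulo 2 to a sum of four integer-valued functions, each independent of one of $a,b,c,d$.*
2. *Let $a_0,b_0,c_0,d_0$ be generic and let $\alpha_0=\measuredangle a_0c_0b_0$. There are $\beta_0$ and $\varepsilon=\pm1$ such that, near $(a_0,b_0,c_0,d_0,\alpha_0,\beta_0)$, we have $\nu=1$ if $\varepsilon(\measuredangle acb-\alpha)>0$ and $\nu=0$ if $\varepsilon(\measuredangle acb-\alpha)<0$.*

*Proof.* (1) Close the first arc with the segments $[a,0]$ and $[b,0]$. Close the second with $[c,1]$ and $[d,1]$, and call the result $\Lambda$. The two closed curves are in general position, so they cross an even number of times. Therefore
$$\nu\equiv|\Gamma_\alpha(a,b)\cap[c,1]|+|\Gamma_\alpha(a,b)\cap[d,1]|+|[a,0]\cap\Lambda|+|[b,0]\cap\Lambda|\pmod 2.$$

(2) In the coordinate $t=(c-\zeta)/(d-\zeta)$, the second arc is the ray $\arg t=-\beta$. At the base point, the first arc lies on a circle and passes through $t=0$. Choose $\beta_0\ne0$ so that the ray makes an acute angle with the outward normal of this circle at $0$.

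For all nearby data, the distance from the center increases strictly along the ray. If $0$ is outside the circle, the ray misses the circle. If $0$ is inside, the ray meets it exactly once, near $0$ and hence on the arc. The side of the arc on which $c$ lies is given by the sign of $\measuredangle acb-\alpha$. ∎

### C. Hardness of generic global angle rigidity

**Theorem 1.** *From a Boolean formula one can construct in polynomial time a rigid angle set with the following properties.*

1. *If the formula is unsatisfiable, then $r(z)$ is even at every generic $z$.*
2. *If the formula is satisfiable, then $r(z)=1$ at some generic $z$.*

*Consequently, it is NP-hard to decide whether a rigid angle set has a generic globally angle rigid realization.*

*Proof.* Satisfiability in conjunctive normal form remains NP-complete when every variable occurs at most three times [15]. After eliminating variables that occur with only one sign, we may assume that each literal lies in one or two clauses.

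*Construction.* Let $\mathcal I$ consist of the clauses and two private indices for each variable. For each $j\in\mathcal I$, take a copy of the mirror angle set. The copies share exactly two observers, which we pin at $0$ and $1$. Let $m_j$ be a third observer of copy $j$.

For each variable $X$, introduce four *anchors* $a,b,c,d$, each with an index set. The sets $\mathcal I(a)$ and $\mathcal I(b)$ each consist of one of the two private indices of $X$. The sets $\mathcal I(c)$ and $\mathcal I(d)$ consist of the clauses containing $X$ and $\neg X$, respectively.

If an anchor $e$ has $\mathcal I(e)=\{j,j'\}$, prescribe the angles at $m_j$ and $m_{j'}$ in the triangle $m_jm_{j'}e$. In every equivalent configuration,
$$e=\lambda_em_j+(1-\lambda_e)m_{j'}$$
with the same complex number $\lambda_e$. If $\mathcal I(e)=\{j\}$, use the vertex at $0$ in place of $m_{j'}$.

Finally, add a vertex $v_X$ with the triplets $(a,v_X,b)$ and $(c,v_X,d)$. Denote their angles by $\alpha_X$ and $\beta_X$.

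Let $z$ be generic. By Lemma 2, an equivalent configuration is obtained by reflecting the copies in some set $S\subset\mathcal I$, recomputing the anchors, and choosing each $v_X$ on its two arcs. Let $\nu_X(S)$ be the number of choices for $v_X$.

The real coordinates of the copies and of the $\lambda_e$, together with all $\cot\alpha_X$ and $\cot\beta_X$, are $2n$ algebraically independent numbers. So every configuration obtained in this way is generic, and in particular has distinct points. For the same reason, Lemma 3(1) applies for every $S$. We have
$$r(z)=\sum_{S\subset\mathcal I}\ \prod_X\nu_X(S).\tag{2}$$
This number is finite, so the angle set is rigid by the constant rank theorem.

*The unsatisfiable case.* Expand the product in (2) modulo 2 using Lemma 3(1). Each resulting term omits one anchor of every variable.

If a term omits some $a$ or $b$, it is independent of whether the corresponding private index lies in $S$. Otherwise it retains exactly one literal of each variable, and so defines a truth assignment. Some clause $j$ contains no retained literal, and the term is independent of whether $j\in S$. In both cases the sum of the term over $S$ is even. Hence $r(z)$ is even.

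*The satisfiable case.* Fix a satisfying assignment. Exchanging the names $c,d$ where necessary, let $c$ belong to the true literal. Then every $j\in\mathcal I$ lies in $\mathcal I(a)\cup\mathcal I(b)\cup\mathcal I(c)$ for some variable.

Start with real values $m_j=\mu_j$. Choose the $\mu_j$ and the real coordinates of the $\lambda_e$ algebraically independent, so that the anchors are generic. For each $X$, take $\beta_X$ and $\varepsilon_X$ from Lemma 3(2), and regard $h_X=\measuredangle acb$ as a function of $m=(m_j)$ near $\mu$.

Suppose that $j\in\mathcal I(e)$ with $e\in\{a,b,c\}$, and let $\lambda$ be the coefficient of $m_j$ in $e$. Then
$$\frac{\partial h_X}{\partial\operatorname{Im}m_j}=\operatorname{Re}\Big(\lambda\,\frac{\partial}{\partial e}\log\frac{b-c}{a-c}\Big).$$
The expression in parentheses is a nonconstant holomorphic function of another anchor. By genericity, its real part is nonzero at $\mu$. We can therefore choose weights $y_X>0$ such that
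$$f=\sum_Xy_X\varepsilon_Xh_X$$
has $f_j:=\partial f/\partial\operatorname{Im}m_j\ne0$ at $\mu$ for every $j$.

Put $m_j=\mu_j+\mathrm i\delta\operatorname{sign}f_j$ with $\delta>0$ small, and let $m^S$ be obtained by conjugating the entries in $S$. For every nonempty $S$,
$$f(m^S)-f(m)=-2\delta\sum_{j\in S}|f_j|+O(\delta^2)<0.$$
So some $X$ has $\varepsilon_X\big(h_X(m^S)-h_X(m)\big)<0$.

Now set $\alpha_X=h_X(m)-\varepsilon_X\delta'$ with $\delta'>0$ sufficiently small. By Lemma 3(2), $\nu_X(\emptyset)=1$ for all $X$, while each nonempty $S$ has $\nu_X(S)=0$ for some $X$. Place $v_X$ at the intersection of its two arcs.

All the inequalities used are strict, so they hold on a nonempty open set of configurations. At a generic point of that set, (2) equals 1. ∎

**Remark 1.** Applied to $k$ copies of a formula on disjoint variables, the construction gives $r=1$ at some generic point or $r\ge2^k$ at all of them. Hence, for each fixed $\epsilon>0$, it is NP-hard to approximate the least generic value of $r$ within a factor $2^{N^{1-\epsilon}}$.

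## III. Redundancy and generic global angle rigidity

### A. Double redundancy

**Definition 2.** A rigid angle set is *doubly redundant* if, at generic $z$,
$$\operatorname{rank}\,[B(z)\ \ U]=2n+2$$
for every rational $M\times2$ matrix $U$ of rank two. It is *singly redundant* if the corresponding condition holds for one nonzero rational column.

In other words, the shape remains locally identifiable when two unknown calibration offsets enter the measurements with any known rational weights. Taking coordinate vectors for $U$ shows that any two angles can be deleted without losing rigidity. In particular, $M\ge2N-2$.

It is convenient to replace $\bar z$ by an independent variable $w$. Let $\Omega_2\subset\Omega\times\Omega$ be the set where $[G(z)\ G(w)]$ has rank $2n$. Double redundancy says that $[G(z)\ G(w)\ U]$ generically has full column rank for each $U$.

A *stress* at $(z,w)\in\Omega_2$ is a vector $\sigma\in\mathbb C^M$ with $\sigma^TG(z)=\sigma^TG(w)=0$. The triples $(z,w,\sigma)$ form a vector bundle $\mathcal S$ over $\Omega_2$, of total dimension $M$. Its tangent vectors satisfy
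$$H(z,\sigma)\,dz+G(z)^Td\sigma=0,\qquad H(w,\sigma)\,dw+G(w)^Td\sigma=0.\tag{3}$$

The next lemma explains why rational columns are the relevant ones.

**Lemma 4.** *Fix $\sigma$, and suppose that $\sigma^TG=0$ along an irreducible algebraic curve $C\subset\Omega$. Then some subspace spanned by integer vectors is annihilated by $\sigma^T$ and contains $G(z)\dot z$ for every tangent vector $\dot z$ at a smooth point of $C$.*

*Proof.* Take the span of the vectors $(\operatorname{ord}_Px_\ell)_\ell$, where $P$ ranges over the smooth projective model of $C$. The form $\sigma^Td\log x$ vanishes on $C$. Taking residues shows that $\sigma^T$ annihilates this span.

If an integer vector $k$ is orthogonal to the span, then $\prod_\ell x_\ell^{k_\ell}$ has no zeros or poles. It is therefore constant, and $k^TG(z)\dot z=0$. ∎

**Theorem 2.** *An angle set is doubly redundant if and only if some $(z,w)\in\Omega_2$ has stresses $\sigma,\tau$ for which the binary forms*
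$$\det H(z,s\sigma+t\tau),\qquad\det H(w,s\sigma+t\tau)\tag{4}$$
*have no common zero $(s,t)\ne(0,0)$. In that case, for every generic $z$, one can take $w=\bar z$, with $\sigma,\tau$ real and $H(z,\sigma)$ invertible.*

*Proof.* (Necessity) Let $D\subset\mathcal S$ be the set where both $H(z,\sigma)$ and $H(w,\sigma)$ are singular. We claim that, for generic $z$, the fiber of $D$ over $(z,\bar z)$ has codimension at least two in the space of stresses.

Suppose not. Since $D$ is defined over $\mathbb Q$, it then has an irreducible component $Z$ of dimension at least $M-1$ that dominates $\Omega_2$. At a point of $Z$, choose nonzero vectors $\xi\in\ker H(z,\sigma)$ and $\eta\in\ker H(w,\sigma)$. By (3), $d\sigma^T$ annihilates the two independent vectors $G(z)\xi$ and $G(w)\eta$.

The projection of $Z$ to the $\sigma$-coordinate therefore has dimension at most $M-2$. So every point of $Z$ lies on a curve in $Z$ along which $\sigma$ is constant.

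Apply Lemma 4 to whichever of $z,w$ varies on that curve. It gives a nonzero integer vector $u$ with $\sigma^Tu=0$. An irreducible complex variety is not a countable union of proper subvarieties, so a single $u$ works on all of $Z$.

Let $\Omega_u$ be the open set where $[G(z)\ G(w)\ u]$ has rank $2n+1$. It is nonempty by hypothesis. Over $\Omega_u$, the stresses with $\sigma^Tu=0$ form a vector bundle of total dimension $M-1$. Hence $Z$ coincides with this bundle over $\Omega_u$.

Now take the curve through a point of this bundle. The subspace given by Lemma 4 contains a nonzero vector in the column space of $G(z)$ or $G(w)$, at some point of $\Omega_u$. This vector is not a multiple of $u$. So $\sigma^Tu'=0$ for an integer vector $u'$ independent of $u$.

By countability again, a single $u'$ works on the whole bundle. Then $[G(z)\ G(w)\ u\ u']$ has rank $2n+1$ throughout $\Omega_u$, contrary to double redundancy. This proves the claim.

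By the claim, a general plane of stresses at $(z,\bar z)$ meets $D$ only at the origin. So the resultant of (4), multiplied by $\det H(z,\sigma)$, is a nonzero polynomial in the pair of stresses $(\sigma,\tau)$. The space of stresses is invariant under conjugation, so this polynomial is nonzero at some real pair.

(Sufficiency) Since $\Omega_2$ is nonempty, $\mathcal A$ is rigid. Suppose that some $U$ violates Definition 2. Over a dense open set, the stresses with $\sigma^TU=0$ then form a subbundle of $\mathcal S$ of corank at most one.

This subbundle has dimension at least $M-1$, while $\sigma$ lies in a fixed space of dimension $M-2$. At each point it therefore has a nonzero tangent vector with $d\sigma=0$. By (3), one of the two Hessians is singular.

The subbundle is irreducible and symmetric in $z,w$, so both Hessians are singular on it. Thus the resultant of (4) vanishes for all pairs of stresses over a dense open set. By continuity it vanishes over all of $\Omega_2$, a contradiction. ∎

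**Remark 2.** When the stresses are parametrized by Cramer's rule, the resultant of (4) is a rational function of polynomially bounded degree. Evaluating it at random integers tests double redundancy in polynomial time, with one-sided error.

### B. Global angle rigidity as a generic property

Suppose that $\mathcal A$ is rigid. Given $x=x(z)$, the equations $z_k-z_j=x_\ell(z_i-z_j)$ are linear in $z$. Their coefficient matrix is $G(z)$ with rescaled rows. Cramer's rule therefore gives a rational map $\rho$ with
$$\rho(x(z))=z\quad\text{for all generic }z.$$

**Lemma 5.** *Let $\mathcal A$ be doubly redundant, let $z$ be generic, and let $z'$ be equivalent to $z$. Let $\varphi$ be given by Lemma 1 with $x'=x$. On a ball around $z$ there are nowhere zero holomorphic algebraic functions $g_\ell$ such that*
$$x_\ell\circ\varphi=|g_\ell|^2x_\ell.\tag{5}$$
*The Jacobian of $\log g$ is $\frac12G(E-I)$, where $E$ is a holomorphic matrix function with $E^2=I$.*

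*Proof.* At a generic point $\zeta$ of the ball, choose real stresses $\sigma,\tau$ by Theorem 2. Put
$$K=H(\zeta,\sigma)^{-1}H(\zeta,\tau).$$
Then $Q_\tau(\xi,\eta)=Q_\sigma(K\xi,\eta)$, and $Q_\sigma$ is nondegenerate. Applying (1) to both forms gives $JK=KJ$.

By (4), the characteristic polynomials of $K$ and $\bar K$ are coprime. Consider the unique polynomial of degree less than $2n$ that is congruent to $\mathrm i$ modulo the first and to $-\mathrm i$ modulo the second. By uniqueness, its coefficients are real. So multiplication by $\mathrm i$ is a real polynomial in $K$, and hence commutes with $J$.

By continuity, $J$ is complex-linear throughout the ball. Write $J=\mathrm iE$, so that $E^2=I$.

Put $u=(\log|x_\ell\circ\varphi|)_\ell$. Differentiating $\theta\circ\varphi=\theta$ gives $\operatorname{Im}(G(\varphi)\,d\varphi\,\xi)=\operatorname{Im}(G\xi)$. Therefore
$$du(\xi)=\operatorname{Im}\big(G(\varphi)\,d\varphi\,J\xi\big)=\operatorname{Im}(GJ\xi)=\operatorname{Re}(GE\xi).$$
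It follows that
$$\frac{\partial^2u}{\partial\zeta_j\,\partial\bar\zeta_k}=\frac12\,G\,\frac{\partial E}{\partial\bar\zeta_k}\,e_j.$$
This vector lies in the column space of $G$. So does its conjugate, which is the same derivative with $j$ and $k$ exchanged. Since $[G\ \bar G]$ has rank $2n$, the vector is zero.

Thus $E$ is holomorphic, and $u=\operatorname{Re}h$ for a holomorphic map $h$ with Jacobian $GE$. Setting $\log g=\frac12(h-\log x)$ gives (5).

Finally, $\varphi$ is algebraic, so $P(\zeta,\bar\zeta,|g_\ell|^2)=0$ for some nonzero polynomial $P$. By analytic continuation, $P\big(\zeta,w,g_\ell(\zeta)\overline{g_\ell(\bar w)}\big)=0$ for all $w$ near $\bar z$. Fixing a general $w$ shows that $g_\ell$ is algebraic. ∎

A flex ambiguity can disappear across a real hypersurface, as in Lemma 3(2). An ambiguity of the form (5) cannot, because $g$ is singular only in real codimension two.

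**Theorem 3.** *If $\mathcal A$ is doubly redundant, then $r(z)$ has the same value at all generic $z$. In particular, if one generic realization is globally angle rigid, then all are.*

*Proof.* Suppose that a generic $z$ has $k$ distinct equivalent configurations. By Lemma 5, they extend to distinct maps
$$\varphi^{(j)}=\rho\big(|g^{(j)}|^2x\big),\qquad j=1,\dots,k,$$
where products are taken coordinatewise.

The algebraic functions $g^{(j)}$ continue analytically along every path in the complement of a suitable complex hypersurface. This complement is connected and dense. Continue the maps $\varphi^{(j)}$ by the displayed formula.

After clearing denominators, (5) is a real-analytic identity, so it persists along the path. Likewise, none of the following can become identically zero:

- the denominators or the functions $g^{(j)}_\ell$;
- the difference between two positions in one $\varphi^{(j)}$;
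- the difference between two of the maps $\varphi^{(j)}$.

Hence $r\ge k$ on a dense subset of $\Omega$. The set where $r<k$ is semialgebraic over $\mathbb Q$ and has empty interior, so it contains no generic point. Since $z$ was an arbitrary generic point, the theorem follows. ∎

### C. Redundancy and connectivity imply global angle rigidity

**Definition 3.** An angle set on $N\ge5$ vertices is *well connected* if, for every two vertices, the triplets avoiding both include $N-4$ triplets any $k\ge1$ of which involve at least $k+2$ vertices.

This condition asks for only half the number of triplets needed to make the remaining vertices rigid. It plays the role of 3-connectivity.

Identify velocities with $\mathbb C^N/\operatorname{span}\{\mathbf 1,p\}$, and let $\delta_v$ be the motion of vertex $v$ alone. Any $n$ of the vectors $\delta_v$ are independent. Being well connected is equivalent to the following condition:

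**(W)** For all $u\ne v$, the rows of $G$ avoiding $u$ and $v$ generically have kernel $\operatorname{span}\{\delta_u,\delta_v\}$.

To see this, we use a theorem of Lovász [16]: if any $k\ge1$ members of a family of two-dimensional subspaces span dimension at least $k+1$, then their intersections with a generic hyperplane are independent lines. Assign to a triplet the plane of zero-sum vectors supported on it. Its row of $G$ spans the intersection of this plane with $p^\perp$, so Definition 3 implies (W). The converse holds because rows supported on $m\ge3$ vertices span dimension at most $m-2$.

**Lemma 6.** *Let $N\ge4$. Suppose that, for every $v$, the rows of $G$ avoiding $v$ generically have kernel $\operatorname{span}\{\delta_v\}$. Let $\psi$ be a holomorphic map from a nonempty open subset of $\Omega$ to $\Omega$ with*
$$x_\ell\circ\psi=c_\ell x_\ell^{\varepsilon}\quad\text{for all }\ell,$$
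*where the $c_\ell$ are constants and $\varepsilon=\pm1$. Then $\varepsilon=1$ and all $c_\ell=1$.*

*Proof.* We have $G(\psi)\,d\psi=\varepsilon G$. On a smaller open set, $d\psi$ is therefore invertible and maps each $\delta_v$ to a multiple of $\delta_v$. Hence the shape of each triangle in $\psi(z)$ depends only on the shape of the same triangle in $z$.

Take $\ell=(i,j,k)$ and a fourth vertex $v$. Pin $j$ at $0$ and $i$ at $1$ in both configurations. Then $\psi_k=c_\ell z_k^\varepsilon$, and $\psi_v$ depends only on $z_v$. Moreover, $(\psi_k-1)/(\psi_v-1)$ depends only on $(z_k-1)/(z_v-1)$. Differentiating along a dilation about $1$ gives
$$\frac{(z_k-1)\psi_k'}{\psi_k-1}=\frac{(z_v-1)\psi_v'}{\psi_v-1}.$$
Both sides must be constant. For $\psi_k=c_\ell z_k^\varepsilon$, this forces $\varepsilon=c_\ell=1$. ∎

**Theorem 4.** *If $\mathcal A$ is doubly redundant and well connected, then $\mathbb A(\mathcal V,\mathcal A,p)$ is globally angle rigid for every generic $p$.*

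*Proof.* Let $\mathcal A_v$ be the set of triplets avoiding $v$, regarded as an angle set on $\mathcal V\setminus\{v\}$. By (W), Lemma 6 applies to $\mathcal A$ and to every $\mathcal A_v$.

We first show that, for generic $z$ and each $v$, some $\sigma\in\mathbb C^M$ satisfies
$$\sigma^TG(z)=0,\qquad\ker H(z,\sigma)=\operatorname{span}\{\delta_v\}.\tag{6}$$
Work with $\mathcal A_v$, over the set where its matrix $G_v$ has full column rank. The pairs $(z,\sigma)$ with $\sigma^TG_v(z)=0$ form a vector bundle of total dimension $|\mathcal A_v|$.

Suppose that the Hessian is singular on the whole bundle. As in (3), the projection to $\sigma$ is then nowhere a submersion, so its fibers have positive dimension. Lemma 4 and countability give a fixed integer vector $u\ne0$ annihilated by all these $\sigma$.

Hence $u=G_v(z)\xi(z)$ for a holomorphic vector field $\xi$. Its local flow multiplies each $x_\ell$ by $e^{tu_\ell}$, contrary to Lemma 6. So the Hessian is generically nonsingular, and extending $\sigma$ by zeros gives (6).

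Now let $z'$ be equivalent to a generic $z$, and take $\varphi,g,E$ from Lemma 5. Since $GE$ is a Jacobian, $\partial_k(GEe_j)=\partial_j(GEe_k)$. Multiplying by $\sigma^T$ from (6) gives
$$H(z,\sigma)E=E^TH(z,\sigma).$$
So $E$ preserves the kernel in (6), and every $\delta_v$ is an eigenvector of $E$. There are $n+2$ of these vectors and any $n$ are independent, so $E=\pm I$. The same holds at all nearby generic points, and by continuity $E$ is constant.

If $E=-I$, each $g_\ell$ is a constant multiple of $1/x_\ell$, and (5) gives $x_\ell\circ\bar\varphi=c_\ell/x_\ell$. Applying $\rho$ shows that $\bar\varphi$ is holomorphic. This contradicts Lemma 6.

Hence $E=I$ and $x_\ell\circ\varphi=c_\ell x_\ell$, with $\varphi$ holomorphic. Lemma 6 gives $c_\ell=1$, and applying $\rho$ gives $z'=z$. ∎

## IV. Application to planar formations

### A. Ring formations

Label the agents by $\mathbb Z_N$, and let agent $j$ measure the two angles $(j-s,j,j+s)$ for $s=1,2$. For odd $N$ we have $\prod_jx_{j,s}=-1$. So one angle can be dropped for each $s$ without changing the equivalent configurations or the row space of $G$.

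**Proposition 1.** *For every prime $N\ge7$, the resulting set of $2N-2$ angles is doubly redundant, and all its generic realizations are globally angle rigid.*

*Proof.* The test in Theorem 2 is unaffected by dropping the two angles, so we use all $2N$ of them.

Deleting two vertices leaves one or two runs of consecutive vertices. A velocity in the kernel of the remaining rows is trivial on each run, by the triplets with $s=1$. The longer run has at least three vertices, and each end of the shorter run forms a triplet with two of them. So the velocity is trivial on their union, and (W) holds.

For an $N$th root of unity $\alpha$, let $f_\alpha=(\alpha^j)_j$. Put $\omega=e^{2\pi\mathrm i/N}$, and take $z=f_\omega$ and $w=f_{\omega^2}$ up to similarity. For $\gamma\in\{\omega,\omega^2\}$, the vectors $f_\alpha$ with $\alpha\ne1,\gamma$ form a basis of velocities at $f_\gamma$.

Writing $\alpha=\mu\gamma$, the image $G(f_\gamma)f_\alpha$ is a nonzero multiple of
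$$f_\mu\otimes\Big(1-\mu^{-1},\ (1-\mu^{-2})\frac{\mu\gamma+1}{\gamma+1}\Big).$$
For $\mu\ne1$, the two values of $\gamma$ give independent vectors. Hence $(z,w)\in\Omega_2$.

For an $N$th root of unity $\chi\ne1$ and a constant $c$, the function
$$\sum_j\chi^j\big[\log(z_{j+2}-z_j)-c\log(z_{j+1}-z_j)\big]$$
is a linear combination of the $\log x_\ell$, up to a constant. Its derivatives at $f_\gamma$ are as follows.

- Along $f_\alpha$, the first derivative vanishes unless $\chi\alpha=\gamma$. In that case it is a nonzero multiple of $(\alpha-1)\big[\frac{\alpha+1}{\gamma+1}-c\big]$.
- Along $f_\alpha,f_\beta$, the second derivative vanishes unless $\chi\alpha\beta=\gamma^2$. In that case it is a nonzero multiple of $(\alpha-1)(\beta-1)\big[\frac{(\alpha+1)(\beta+1)}{(\gamma+1)^2}-c\big]$.

Thus $(\chi,c)=\big(\omega,\frac{\omega+1}{\omega^2+1}\big)$ defines a stress $\sigma$, and $(\chi,c)=(\omega^2,\omega^{-1})$ defines a stress $\tau$. Singularity of $H(z,\sigma)$ or of $H(w,\tau)$ would require, respectively,
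$$(1+\alpha+\beta+\omega)(1+\omega^2)=(1+\omega)^3\quad\text{or}\quad\omega(1+\alpha+\beta+\omega^2)=(1+\omega^2)^2.$$

For prime $N$, equal sums of equally many $N$th roots of unity have the same terms. The first equation would give $\alpha,\alpha\omega^2\in\{\omega,\omega^2\}$, and the second would give $\omega\in\{1,\omega^2,\omega^4\}$. Both are impossible.

The map $H(z,\sigma)^{-1}H(z,\tau)$ sends $f_\alpha$ to a multiple of $f_{\omega\alpha}$. The map $H(w,\tau)^{-1}H(w,\sigma)$ sends $f_\alpha$ to a multiple of $f_{\alpha/\omega}$. Both are nilpotent, because $f_1$ is the zero velocity. So the forms (4) are nonzero multiples of $s^n$ and $t^n$, and Theorems 2 and 4 apply. ∎

### B. Three observers

Let three observers measure all angles between pairs of landmarks. With five landmarks the generic problem has finitely many solutions [11], so the angle set is rigid for five or more landmarks. The ambiguity below is the one found in [11].

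**Proposition 2.** *With at least six landmarks, this angle set is singly redundant and well connected, but some of its generic realizations are not globally angle rigid.*

*Proof.* After two vertices are deleted, some observer remains. Its rows of $G$ force a velocity to be trivial on that observer and all remaining landmarks. One further row fixes each other remaining observer. So (W) holds.

Suppose that a rational vector $u$ satisfies $u=B(z)\xi(z)$ generically, with two observers pinned. Deleting a landmark leaves a rigid set, so its position affects no other vertex's velocity. Let $\kappa_{jk}$ be the turning rate of the ray from observer $j$ to landmark $k$. The differences $\kappa_{jk'}-\kappa_{jk}$ are constant, so $\kappa_{jk}$ is independent of all landmark positions.

Let landmark $k$ approach a variable point of the line through observers $j$ and $j'$. The two rays must give it the same velocity normal to that line. Hence $\kappa_{jk}$ and $\kappa_{j'k}$ both equal the turning rate of the line. In particular, they do not depend on $k$, and $u=0$.

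Finally, put all landmarks inside the triangle of observers. Replace each landmark by its isogonal conjugate, and then reflect the plane. Each step reverses every measured angle, so the result is equivalent to the original configuration. It is not congruent, because the triangle has changed orientation. ∎

## V. Conclusion

Deciding whether a set of signed angles has a generic globally rigid realization is NP-hard. Under double redundancy, global angle rigidity is a generic property, and it holds whenever the set is also well connected. Single redundancy does not suffice for the latter conclusion. It remains open to describe double redundancy by counts, and to characterize all angle sets whose generic realizations are all globally angle rigid.
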